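\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}

\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bG}{{\boldsymbol G}}
\newcommand{\bzeta}{{\boldsymbol \zeta}}
\newcommand{\bxi}{{\boldsymbol \xi}}
\newcommand{\bnu}{{\boldsymbol \nu}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mK}{{\cal K}}
\newcommand{\mI}{{\cal I}}
\newcommand{\mE}{{\cal E}}
\newcommand{\mY}{{\cal Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sD}{\mathsf{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{algorithm}{Algorithm}
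\newtheorem{remark}{Remark}

\begin{document}

\title{A Sharp Pool-Size Threshold for the Langevinized Ensemble Kalman Filter in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Langevinized ensemble Kalman filter (LEnKF) of Zhang, Song and Liang resamples, at every iteration, an ancestor from a pool of $M$ past particles. It has been argued that this use of resampling suffers little from weight degeneracy. We determine how large the pool has to be. For systems made of many independent sites, the critical value of $\log M$ is, to first order, the mutual information between two consecutive states given the past data. Below this value, the Wasserstein error per site stays away from zero for exponentially many iterations, even if the pool is exact and the chain starts from the exact filtering distribution. Above it, the error vanishes. We prove the latter for the original algorithm in linear Gaussian systems under a commutativity condition, and for bounded nonlinear propagators when the chain starts exactly or receives the new data gradually. The critical pool is always exponentially larger than one that suffices for the fully adapted particle filter, and sometimes than one that suffices for the bootstrap filter. In particular, there is a range of pool sizes in which the LEnKF has an accurate target but needs exponential time to reach it.
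\end{abstract}

\section{Introduction}

Bayesian filtering in high dimensions is needed in weather forecasting, oceanography and on-line learning, and several families of algorithms compete for it. Particle filters \citep{Gordon,Pitt} are consistent, but their weights collapse unless the ensemble is exponentially large \citep{BBL,Snyder}. The ensemble Kalman filter \citep{Evensen} has no weights, but it is not consistent for nonlinear systems. Sequential MCMC methods \citep{Berzuini,Septier} run a Markov chain at each stage, with a prior built from the particles of the previous stage. The Langevinized ensemble Kalman filter (LEnKF) of \cite{ZSL} joins the last two ideas, carrying out a Langevin step by a forecast and an analysis.

We consider the dynamic system
\begin{equation}\label{system}
\begin{split}
x_t&=g(x_{t-1})+u_t,\quad u_t\sim N(0,U_t),\\
y_t&=H_tx_t+\eta_t,\quad \eta_t\sim N(0,\Gamma_t),
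\end{split}
\end{equation}
with $x_t\in\mR^p$. To estimate the gradient of $\log\pi(x_t|y_{1:t-1})$, the LEnKF draws at every iteration an ancestor of its current state from a pool of $M$ particles of stage $t-1$. \cite{ZSL} argue that weight degeneracy does little harm here, because the ancestor serves only to represent the prior. Their convergence theorem assumes that the ensemble is sufficiently large.

Our goal is to find out how large that is. For systems made of many independent sites, the answer is
\begin{equation}\label{answer}
\log M\approx \mI(x_{t-1};x_t\,|\,y_{1:t-1}),
\end{equation}
where $\mI$ denotes mutual information. We prove failure below (\ref{answer}) for linear and nonlinear systems. We prove convergence above it for the original algorithm in the linear case, and for an exactly started or gradually tempered chain in both cases. The fully adapted particle filter needs only $\log M\approx\mI(x_{t-1};y_t|y_{1:t-1})$, which is smaller by a multiple of $p$. Thus placing the resampling inside the Langevin iteration makes the required pool exponentially larger.

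Earlier results on related chains do not give such an exponent. \cite{FDJ} proved limit theorems for sequential MCMC in fixed dimension. \cite{FT} showed that conditional sequential Monte Carlo freezes when $\log M=o(p)$, even with backward sampling. \cite{Cao} constructed a score estimate that memorizes polynomially many samples and traps a Langevin diffusion started at them. Sharp exponents are known for static questions, namely for importance sampling \citep{CD} and soft covering \citep{Wyner,Cuff}. Closest to our work, \cite{BM} and \cite{HKG} located the point at which the weights of a Gaussian mixture, evaluated at one typical point, condense on a few components. The latter paper expresses it as a mutual information, so the value (\ref{answer}) is known as a condensation point. See \cite{LM} for the same transition in associative memories. Condensation alone does not make a sampler inaccurate, as Section 2 explains. What is new here is the control of an entire trajectory, which queries one pool adaptively for exponentially many steps.

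Section 2 reviews the algorithm. Section 3 presents the threshold and compares it with those of particle filters. Section 4 evaluates it in an example, and Section 5 discusses what remains open. Formal statements and proofs are in the Appendix.

\section{How Does the LEnKF Use Its Past Particles?}

Fix a stage $t\ge2$, and let $\bzeta_1,\ldots,\bzeta_M$ be the images under $g$ of the samples collected at stage $t-1$. We call them the pool. With the full data $\by=y_t$ used at each iteration, the chains in Algorithm 4 of \cite{ZSL} are conditionally independent, and each runs as follows.

\begin{algorithm}\label{alg} (One chain of the LEnKF at one stage)
\begin{itemize}
\item[0.] (Initialization) Set $\bx_0=\bzeta_1+\bu$ with $\bu\sim N(0,U_t)$. For $k=1,\ldots,\mK$, do steps 1--4.
\item[1.] (Resampling) Draw $J_k=j$ with probability proportional to the $N(\bzeta_j,U_t)$ density at $\bx_{k-1}$. Call $\bz_k=\bzeta_{J_k}$ the ancestor.
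\item[2.] (Forecast) Set $\bx_k^f=\bx_{k-1}-\frac{\epsilon_k}{2}U_t^{-1}(\bx_{k-1}-\bz_k)+\be_k$ with $\be_k\sim N(0,\epsilon_kI)$.
\item[3.] (Analysis) Set $\bx_k=\bx_k^f+K_k(\by-H_t\bx_k^f-\be_k')$ with $\be_k'\sim N(0,2\Gamma_t)$ and $K_k=\epsilon_kH_t^T(\epsilon_kH_tH_t^T+2\Gamma_t)^{-1}$.
\item[4.] (Collection) Keep $\bx_k$ if $k>k_0$.
\end{itemize}
\end{algorithm}

Given the pool, this is a stochastic gradient Langevin algorithm with target
\begin{equation}\label{target}
\hat\pi(d\bx)\ \propto\ \sum_{j=1}^M f(\by|\bzeta_j)\,\pi_{\bzeta_j}(d\bx).
\end{equation}
Here $f(\by|\bz)$ is the density of $y_t$ given $g(x_{t-1})=\bz$, and $\pi_{\bz}$ is the Gaussian law of $x_t$ given $g(x_{t-1})=\bz$ and $y_t=\by$. The fully adapted particle filter \citep{Pitt} samples (\ref{target}) exactly.

Two sets of weights are thus involved. Those in (\ref{target}) compare the pool with the data, and they decide whether the target is accurate. Those in step 1 compare the pool with the current state, and they decide whether the chain changes ancestors. Degeneracy of the second set need not be harmful, since a chain that keeps one ancestor produces good samples if that ancestor resembles a posterior draw of $g(x_{t-1})$. Moreover, the analysis step pulls the chain toward the data, where it may find better and better ancestors. The question is whether this search ever finds a good one.

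\section{The Pool-Size Threshold}

\subsection{Systems with Independent Sites}

Let (\ref{system}) consist of $n$ independent copies, called sites, of a fixed $d$-dimensional system, so that $p=nd$. The data are generated by the system, and $n\to\infty$. We take $U_t$ to be a multiple of the identity, and rescale so that $U_t=I$ and $\Gamma_t=I$. At one site, write $W$, $Z$, $X$ and $Y$ for $y_{1:t-1}$, $g(x_{t-1})$, $x_t$ and $y_t$. They form the Markov chain
\[
Z\,|\,W\sim\nu^W,\qquad X\,|\,Z\sim N(Z,I),\qquad Y\,|\,X\sim N(HX,I),\qquad H\neq0 .
\]
We treat two cases. In the \emph{bounded case}, $g$ is a bounded nonlinear map satisfying a mild nondegeneracy condition. In the \emph{Gaussian case}, $\nu^W$ is Gaussian with a covariance $\Sigma$ that commutes with $H^TH$. Partial observation is allowed in both. Define
\[
r=\lim_{n\to\infty}n^{-1}\log M,\qquad r_*=\mI(Z;X|W).
\]
Then $nr_*$ is the right side of (\ref{answer}). In the Gaussian case, $r_*=\frac12\log\det(I+\Sigma)$.

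We give the algorithm an ideal pool, obtained from independent exact draws of $\pi(x_{t-1}|y_{1:t-1})$, and we take $k_0=\lfloor\mK/2\rfloor$. Our conditions on the learning rates, listed with the other conditions in the Appendix, cover the choice $\epsilon_k=\epsilon_1k^{-\varpi}$ of \cite{ZSL} for fixed $\epsilon_1\le1$ and $0<\varpi<1$, with $\mK\to\infty$. Let $\hat k$ be uniform on $\{k_0+1,\ldots,\mK\}$, and let $\tilde\pi$ be the law of the collected sample $\bx_{\hat k}$ given $y_{1:t}$. The error per site is
\[
\mE_n=n^{-1}E\,W_2^2\big(\tilde\pi,\ \pi(\cdot|y_{1:t})\big),
\]
where $W_2$ is the second-order Wasserstein distance. We study three versions of the algorithm.
\begin{itemize}
\item The \emph{standard} version is Algorithm \ref{alg}.
\item The \emph{oracle} version draws $\bx_0$ from $\pi(x_t|y_{1:t})$, independently of the pool. It tests whether the algorithm can keep a correct answer.
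\item The \emph{gradual} version starts as in Algorithm \ref{alg} and introduces the data slowly. Let $\by^s=s\by+\mathbb B_s$, where $\mathbb B$ is an independent standard Brownian bridge on $[0,1]$. Iteration $k$ uses the observation $\by^{s_k}/s_k$ with noise covariance $I/s_k$, where $s_k=\min\{1,\theta(\epsilon_1+\cdots+\epsilon_k)/2\}$ and $\theta>0$ is fixed.
\end{itemize}
Tempering by noisier copies of the data comes from stochastic localization \citep{Eldan}, and was used for Langevin posterior sampling by \cite{Xun}.

\subsection{Failure below the Threshold}

The following proposition summarizes Theorem \ref{thmlow}, our main result.

\begin{prop}\label{p1}
Let $r<r_*$. There are constants $\kappa,\delta_*>0$, depending only on $r$ and the one-site system, such that $\liminf_n\mE_n\ge\delta_*^2$ for all three versions whenever $\mK\le e^{\kappa n}$.
\end{prop}

The proof has three parts. First, an ancestor selected for the first time behaves like a draw from the exact resampling law with its weights raised to some power $\beta\le1$, whatever the past trajectory was. Second, such a draw can resemble a posterior draw in only two ways. Either $\beta=1$ and the current state is posterior-like, which requires $r\ge r_*$, or $\beta<1$ and the current state follows the data more closely than the posterior does. A maximum principle excludes the latter. Third, at most iterations the state is in equilibrium with its current ancestor, so a wrong ancestor produces a wrong sample.

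\begin{remark}
The threshold $r_*$ does not involve $H_t$ or $\Gamma_t$. More informative data at the current stage can reduce the error $\delta_*$, but not the exponential rate of the pool needed to remove it. Only past data lower $r_*$. This does not contradict the convergence theorem of \cite{ZSL}, which leaves the ensemble size unquantified.
\end{remark}

For pools of subexponential size the error is explicit. Write $w_i$, $y_i$ and $x_i$ for the past data, the current data and the component of $\bx$ at site $i$, and let $T(\bx)=n^{-1}\sum_{i}\delta_{(w_i,y_i,x_i)}$.

\begin{prop}\label{p2}
If $r=0$, then $T(\bx_{\hat k})$ converges weakly, in probability, to the law of
\[
\big(W,\ Y,\ Z'+H^T(HH^T+I)^{-1}(Y-HZ')+(I+H^TH)^{-1/2}\xi\big),
\]
where $Z'\sim\nu^W$ is independent of $Y$ given $W$, and $\xi\sim N(0,I)$ is independent of the rest.
\end{prop}

In this regime the algorithm performs a Kalman update with the model noise alone as its forecast covariance. The uncertainty inherited from the previous stage does not enter the gain.

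\subsection{Convergence above the Threshold}

Theorem \ref{thmup} shows that the constant $r_*$ in Proposition \ref{p1} cannot be increased.

\begin{prop}\label{p3}
Let $r>r_*$, and let $\epsilon_1$, $\theta$ and $n^{-1}\log\mK$ be below suitable positive constants. Then $\mE_n\to0$ for the oracle and gradual versions. In the Gaussian case, $\mE_n\to0$ also for the standard version.
\end{prop}

Here $\mK$ may tend to infinity arbitrarily slowly. So the number of iterations needed for a small error per site drops from exponential to dimension-free as $r$ crosses $r_*$.

\begin{remark}\label{gap}
For the standard version in the bounded case, our result is not sharp. We prove failure for $r<r_*$ and convergence for $r>\bar r$, where $\bar r$ is a finite constant. On its way from the forecast to the posterior, the chain may cross states whose ancestors are unusually hard to find. The gradual version avoids this by keeping the law of its state, averaged over the new data, close to the predictive distribution.
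\end{remark}

\subsection{Comparison with Particle Filters}

The next statement is a form of the known sample-size bound for importance sampling \citep{CD}. We include it so that all filters are compared in the same metric.

\begin{prop}\label{p4}
Define $\mE_n$ in the same way for one draw of a particle filter based on the same pool. Then $\mE_n\to0$ for the fully adapted filter if $r>\mI(Z;Y|W)$, and for the bootstrap filter if $r>\mI(X;Y|W)$. Moreover, $\mI(Z;Y|W)<r_*$.
\end{prop}

Hence the range $\mI(Z;Y|W)<r<\mI(Z;X|W)$ is never empty. In this range the pool contains good ancestors and the target (\ref{target}) is accurate, yet the LEnKF selects none of those ancestors in $e^{\kappa n}$ iterations.

\section{Illustration for a Random Walk Model}

Let $d=1$, $g(x)=x$, $U_t=I$, $H_t=I$ and $\Gamma_t=\gamma I$. In the steady state, the filtering variance $\Sigma$ solves $\Sigma^2+\Sigma=\gamma$. The pool sizes given by Section 3 for the fully adapted filter, the bootstrap filter and the standard LEnKF are, respectively,
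\[
\Big(1+\frac{\Sigma}{1+\gamma}\Big)^{p/2},\qquad \Big(1+\frac{1+\Sigma}{\gamma}\Big)^{p/2},\qquad (1+\Sigma)^{p/2}.
\]
The second equals $(1+1/\Sigma)^{p/2}$. The LEnKF therefore needs exponentially more particles than even the bootstrap filter when the filtering variance exceeds the model noise variance. Table \ref{tab} evaluates the formulas at $p=40$, the dimension of the Lorenz-96 example of \cite{ZSL}. For $\gamma=6$, Proposition \ref{p2} says that a subexponential pool produces the gain $1/7$ in place of the Kalman gain $1/3$.

\begin{table}[htbp]
\centering
\caption{Leading-order pool sizes for the random walk model with $p=40$. The entries are values of the asymptotic formulas, not simulation results.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\gamma$&$\Sigma$&Fully adapted&Bootstrap&LEnKF\\ \midrule
$3/4$&$1/2$&$1.5\times10^2$&$3.5\times10^9$&$3.3\times10^3$\\
$2$&$1$&$3.2\times10^2$&$1.0\times10^6$&$1.0\times10^6$\\
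$6$&$2$&$1.5\times10^2$&$3.3\times10^3$&$3.5\times10^9$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

A particle filter with the optimal proposal needs an ancestor that explains the new data. The LEnKF needs an ancestor that explains the new state, which carries more information about the past. We have shown that neither a correct start nor $e^{\kappa n}$ iterations make up the difference.

The results concern one stage, an ideal pool, full data, isotropic model noise and independent sites. They say nothing about the accumulation of errors over stages or about the window $r=r_*$. We also do not know whether the gap in Remark \ref{gap} is real.

The analysis suggests two ways to lower the threshold. One is to resample ancestors locally, as in the block particle filter of \cite{RvH}. The other comes from the proof of Lemma \ref{rigid}, which shows that good ancestors can be found below $r_*$ from states that follow the data too closely. Such states arise when part of the observation noise is moved into the state equation, much as in the variance splitting that \cite{ZSL} use for nonlinear measurements.

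\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thetheorem}{S\arabic{theorem}}

Section A lists the conditions and proves that the state equilibrates with its ancestor. Section B proves Propositions \ref{p1} and \ref{p2}. Section C proves Propositions \ref{p3} and \ref{p4}.

\section{Conditions and Local Equilibrium}

Bold letters denote vectors over all $n$ sites, and one-site matrices act on them site by site. Put $h_k=\epsilon_k/2$, $F=H^TH\ne0$, $\Lambda_s=I+sF$ and $\Lambda=\Lambda_1$. The positive constants $c$ and $C$ depend only on the one-site system and $r$, and may change from line to line. We assume throughout:
\begin{itemize}
\item[(A.1)] One of the following holds.

\emph{Bounded case.} Every $\nu^w$ is carried by $\{|z|\le B\}$ and is not singular with respect to Lebesgue measure, and $w\mapsto\nu^w$ is weakly continuous.

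\emph{Gaussian case.} $\nu^w=N(0,\Sigma)$, where $\Sigma$ is positive definite and commutes with $F$.
\item[(A.2)] Given $(\bw,\by)$, the pool is i.i.d.\ with law $\bnu=\otimes_i\nu^{w_i}$, and $n^{-1}\log M\to r\in[0,\infty)$.
\item[(A.3)] The rates $1/2\ge h_1\ge\cdots\ge h_\mK>0$ may depend on $n$. With $k_1=\lceil\mK/4\rceil$, they satisfy $h_{k_1}\to0$ and $\mK h_\mK\to\infty$.
\end{itemize}
The bounded case holds at every stage if the initial state has a positive density and $g$ is a bounded $C^1$ map whose Jacobian is nonsingular at some point. In the Gaussian case a nonzero mean is removed by a translation, which commutes with the algorithm. We usually suppress $w$ and write $\nu$ for $\nu^w$.

In the standard and oracle versions, put $s_k=1$ for $k\ge1$. Put $s_0=1$ in the oracle version and $s_0=0$ otherwise. By (A.3), in all versions $s_k=1$ for $k\ge k_1$ when $n$ is large. Given the data at level $s$, write
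\[
\pi_\bz=N\big(\Lambda_s^{-1}(\bz+H^T\by^s),\ \Lambda_s^{-1}\big),
\]
with $s=1$ unless stated otherwise. We realize the oracle start as $\bx_0=\Lambda^{-1}(\bzeta_0+H^T\by)+\Lambda^{-1/2}\bu$, where $\bzeta_0$ is a posterior draw of $g(x_{t-1})$. Let $\Xi=\max_{0\le j\le M}\|\bzeta_j\|+\|H^T\by\|$.

\begin{lemma}\label{rec}
Let $P_k=(I+h_ks_kF)^{-1}$. With independent standard Gaussian vectors $\bxi_k$,
\begin{equation}\label{S1}
\bx_k=P_k\big\{(1-h_k)\bx_{k-1}+h_k(\bz_k+H^T\by^{s_k})\big\}+\sqrt{2h_k}\,P_k^{1/2}\bxi_k .
\end{equation}
Moreover $\bx_k=\bar\bx_k+\bG_k$, where
\begin{equation}\label{S2}
\bar\bx_k=P_k\big\{(1-h_k)\bar\bx_{k-1}+h_k(\bz_k+s_kH^T\by)\big\}.
\end{equation}
Here $\bar\bx_0=\bzeta_1$, except that $\bar\bx_0=\Lambda^{-1}(\bzeta_0+H^T\by)$ in the oracle version. The sites of $\bG_k$ are i.i.d.\ centered Gaussians, independent of $(\bw,\by)$, with covariance at most $CI$. Finally, $E\Xi^4+E\|\bx_k\|^4\le Cn^2$, and there is a constant $C_0$ such that $P(\max_{k\le\mK}\|\bx_k\|^2\le C_0n)\to1$ if $\mK\le e^n$.
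\end{lemma}

\begin{proof}
Drop the index $k$. The gain is $K=hsPH^T$, and $I-KH=P$. The total noise has covariance $2hP^2+2h^2sPFP=2hP$, which gives (\ref{S1}).

The difference $\bG_k=\bx_k-\bar\bx_k$ is linear in $\mathbb B$, $\bu$ and the $\bxi_l$. Since $\|P_k\|\le1$, the part due to $\mathbb B$ has $L^2$ norm at most $\sup_s\|H^T\mathbb B_s\|_{L^2}$ at each site. The rest has covariance at most $2I$ by induction, because $2(1-h)^2+2h\le2$.

By (\ref{S2}), $\|\bar\bx_k\|\le\Xi$. Each of $\bzeta_j$, $\by$ and $\bG_k$ has i.i.d.\ sub-Gaussian sites, so its squared norm exceeds $a$ with probability at most $e^{Cn-ca}$. Union bounds finish the proof.
\end{proof}

We use two standard Gaussian inequalities. First, for $0\preceq R\preceq\varrho I\preceq I$, the kernel $x\mapsto N(Rx,I-R^2)$ multiplies $\KL(\cdot\|N(0,I))$ by at most $\varrho^2$. For $R=\varrho I$ this is the entropy decay given by the logarithmic Sobolev inequality \citep{Gross}. The general kernel is this one followed by a kernel that preserves $N(0,I)$. Second, $W_2^2(\mu,N(m,V))\le2\KL(\mu\|N(m,V))$ for $0\prec V\preceq I$ \citep{Talagrand}.

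\begin{lemma}\label{step}
Fix the data, and let $s=s_k$. Let $q$ be a probability law and $\bar\pi=\int\pi_\bz\,q(d\bz)$. Suppose that $\bz_k$ is drawn from the conditional law of $\bz$ given $\bx=\bx_{k-1}$ under $q(d\bz)\pi_\bz(d\bx)$, and that $\bx_k$ follows (\ref{S1}). Put
\[
\sD_k=E\,\KL(\Law(\bx_{k-1}|\bz_k)\|\pi_{\bz_k}),\qquad \sD_k'=E\,\KL(\Law(\bx_{k}|\bz_k)\|\pi_{\bz_k}).
\]
Then $\sD_k'\le(1-h_k)\sD_k+Cnh_k^2$, and
\[
\KL(\Law(\bx_k)\|\bar\pi)+h_k\sD_k\le\KL(\Law(\bx_{k-1})\|\bar\pi)+Cnh_k^2 .
\]
\end{lemma}

\begin{proof}
Drop the index $k$. Let $m$ be the mean of $\pi_\bz$, and let $R=(1-h)P$. Since $I-R=hP\Lambda_s$, the step (\ref{S1}) sends $\bx$ to $m+R(\bx-m)$ plus a noise of covariance
\[
2hP=\Lambda_s^{-1}(I-R^2)+h^2P^2\Lambda_s .
\]
All these matrices commute. With only the first part of the noise, the step multiplies $\KL(\cdot\|\pi_\bz)$ by at most $(1-h)^2$. Adding the second part does not decrease the differential entropy, and it increases the mean of $-\log\pi_\bz$ by $\frac n2h^2\,\mathrm{tr}(P^2\Lambda_s^2)$. This proves the first bound.

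By the chain rule and the way $\bz_k$ is drawn, $\KL(\Law(\bx_{k-1})\|\bar\pi)=\KL(\Law(\bz_k)\|q)+\sD_k$. By the chain rule and marginalization, $\KL(\Law(\bx_k)\|\bar\pi)\le\KL(\Law(\bz_k)\|q)+\sD_k'$. The second bound follows.
\end{proof}

The next lemma averages the entropy dissipation over time, a device used for slowly mixing chains by \cite{Bala} and \cite{Liu}.

\begin{lemma}\label{local}
One can construct $\bx'$ such that $\bx'\sim\pi_{\bz_{\hat k}}$ given $\hat k$, $\bw$, $\by$, the pool and $\bz_{\hat k}$, and such that $E\|\bx_{\hat k}-\bx'\|^2=o(n)$.
\end{lemma}

\begin{proof}
Let $\mu_k$ be the law of $\bx_k$ given $\bw$, $\by$ and the pool, and let $\sH_k=E\,\KL(\mu_k\|\hat\pi)$. We first show that $\sH_k\le Cn$ for $k\ge k_0$. Since $\hat\pi$ is a mixture of the $\pi_{\bzeta_j}$,
\[
-E\log\hat\pi(\bx_k)\le C(n+E\|\bx_k\|^2+E\Xi^2)\le Cn .
\]
For the entropy, choose $k'\ge k_1$ with $1\le\sum_{k'<l\le k}h_l\le2$, and condition also on $\bx_{k'}$. Run (\ref{S1}) from $k'$ to $k$ with every $\bz_l$ replaced by $0$. The result is a Gaussian law $\mu^0$ with covariance at least $cI$, because $(1-h_l)P_l\succeq e^{-Ch_l}I$. Its density is therefore at most $e^{Cn}$. By the chain rule and convexity, the divergence of the law of $\bx_k$ from $\mu^0$ is at most $\frac14\sum_lh_l\max_{j\ge1}\|\bzeta_j\|^2\le\Xi^2/2$. Averaging over $\bx_{k'}$ and using convexity again gives $E\int\mu_k\log\mu_k\le Cn$, as required.

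For $k>k_0$, Lemma \ref{step} applies conditionally, with $q\propto\sum_jf(\by|\bzeta_j)\delta_{\bzeta_j}$ and $\bar\pi=\hat\pi$. It gives
\[
E\sD_k'\le(\sH_{k-1}-\sH_k)/h_k+Cnh_k .
\]
Since $1/h_k$ is nondecreasing and $0\le\sH_k\le Cn$, summation by parts bounds the average of $E\sD_k'$ over $k_0<k\le\mK$ by $Cn\{(\mK h_\mK)^{-1}+h_{k_1}\}=o(n)$. Talagrand's inequality provides the coupling.
\end{proof}

\section{Proofs for the Failure below the Threshold}

Let $\ell_x(z)=-|x-z|^2/2$. For $\beta\in[0,1]$, define
\[
\Phi_\beta(x)=\int e^{\beta\ell_x}d\nu,\qquad \nu_{\beta,x}(dz)=e^{\beta\ell_x(z)}\nu(dz)/\Phi_\beta(x).
\]
The $n$-site objects $\ell_\bx$, $\Phi_\beta(\bx)$ and $\bnu_{\beta,\bx}$ are defined in the same way from $\bnu$. In particular $\bnu_{\beta,\bx}$ is a product measure.

Let $Q_X$, $Q_Z$ and $Q_{Z'}$ be the laws of $(W,Y,X)$, $(W,Y,Z)$ and $(W,Y,Z')$, with $Z'$ as in Proposition \ref{p2}. We metrize weak convergence by $\dist(Q,Q')=\sum_{m\ge1}2^{-m}|Qf_m-Q'f_m|$, where $(f_m)$ is a convergence-determining sequence of $1$-Lipschitz functions with $|f_m|\le1$. Then $\dist(T(\bx),T(\bx'))\le n^{-1/2}\|\bx-\bx'\|$. If $T$ is the empirical measure of $n$ independent points, then $E\,\dist(T,ET)\le n^{-1/2}$, and the bounded differences inequality gives
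\begin{equation}\label{S3}
P\{\dist(T,ET)>n^{-1/2}+a\}\le e^{-na^2/2}.
\end{equation}

\subsection{The Law of a New Ancestor}

Fix $\eta>0$. If $\log M\le\eta n$, put $\beta(\bx)=0$. Otherwise let $\beta(\bx)$ be the largest $\beta\in[0,1]$ such that $\KL(\bnu_{\beta,\bx}\|\bnu)\le\log M-\eta n$. This is the effective inverse temperature of the random energy model \citep{Derrida,BM}. Call the ancestor $\bz_k$ \emph{new} if $J_k\notin\{1,J_1,\ldots,J_{k-1}\}$.

\begin{lemma}\label{new}
Let $A(\bw,\by,\bx)\subset\mR^p$ be measurable sets with $\bnu_{\beta(\bx),\bx}(A(\bw,\by,\bx))\le\varepsilon$ for all $\bw,\by,\bx$. For large $n$, the probability that there is a $k\le\mK$ with $\bz_k$ new, $\|\bx_{k-1}\|^2\le C_0n$ and $\bz_k\in A(\bw,\by,\bx_{k-1})$ is at most $e^{-n}+\mK e^{2\eta n}\varepsilon$.
\end{lemma}

\begin{proof}
Condition on $\bw$. Let $\cal G$ be the event that every closed ball $O\subset\mR^p$ with $M\bnu(O)\ge e^{\eta n/2}$ contains at least $M\bnu(O)/2$ members of the pool. The relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{Boucheron} states that, for a class of sets with shatter coefficient $\mathbb S$, with probability at least $1-e^{-n}$ the empirical measure $\bnu_M$ of the pool satisfies
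\[
\bnu(O)-\bnu_M(O)\le2\sqrt{\bnu(O)\{\log\mathbb S(2M)+n+\log4\}/M}
\]
for all $O$ in the class. For balls, $\mathbb S(2M)\le(2M+1)^{p+2}\le e^{Cn^2}$. Hence $P({\cal G})\ge1-e^{-n}$ for large $n$.

Let $S(\bx)=\sum_je^{\ell_\bx(\bzeta_j)}$. We claim that on $\cal G$, for all $j$ and all $\|\bx\|^2\le C_0n$,
\begin{equation}\label{S4}
\frac{e^{\ell_\bx(\bzeta_j)}}{S(\bx)}\le\frac{e^{2\eta n}}{M}\,\frac{d\bnu_{\beta,\bx}}{d\bnu}(\bzeta_j),\qquad\beta=\beta(\bx).
\end{equation}
This is trivial if $\log M\le\eta n$. Otherwise let $\bar\ell=\int\ell_\bx\,d\bnu_{\beta,\bx}$ and $D=\KL(\bnu_{\beta,\bx}\|\bnu)=\beta\bar\ell-\log\Phi_\beta(\bx)$. In both cases of (A.1), the variance of $\ell_\bx$ under $\bnu_{\beta,\bx}$ is at most $C(n+\|\bx\|^2)$. So for large $n$, the set $\{|\ell_\bx-\bar\ell|\le\eta n/4\}$ has $\bnu_{\beta,\bx}$-measure at least $1/2$. On this set $d\bnu_{\beta,\bx}/d\bnu\le e^{D+\eta n/4}$. The ball $O=\{\ell_\bx\ge\bar\ell-\eta n/4\}$ thus satisfies
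\[
M\bnu(O)\ge\tfrac12Me^{-D-\eta n/4}\ge e^{\eta n/2}.
\]
On $\cal G$ it follows that $\log S(\bx)\ge\log M-D+\bar\ell-\eta n$. Multiplying by $\beta$ gives
\[
\beta\log S(\bx)\ge\log\{M\Phi_\beta(\bx)\}-(1-\beta)(\log M-D)-\eta n\ge\log\{M\Phi_\beta(\bx)\}-2\eta n,
\]
because $\beta<1$ implies $D=\log M-\eta n$ by continuity. The left side of (\ref{S4}) is a probability, so it is at most its own $\beta$th power. This proves (\ref{S4}).

Now fix $j\ge2$ and $k$, and let $\bx^{(j)}$ be the chain run with $\bzeta_j$ deleted from the pool. Deletion increases every other selection probability. So, given the pool and the data, the law of the first $k-1$ iterations, restricted to the event that $j$ is not selected, is dominated by the corresponding law for $\bx^{(j)}$. By (\ref{S4}), the probability that $\cal G$ holds and the event of the lemma occurs at iteration $k$ with $J_k=j$ is at most
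\[
\frac{e^{2\eta n}}M\,E\Big[1\{\bzeta_j\in A(\bw,\by,\bx)\}\frac{d\bnu_{\beta(\bx),\bx}}{d\bnu}(\bzeta_j)\Big],\qquad\bx=\bx^{(j)}_{k-1}.
\]
Since $\bzeta_j\sim\bnu$ is independent of $(\by,\bx^{(j)})$, the expectation is at most $\varepsilon$. Sum over $j$ and $k$.
\end{proof}

\subsection{States from Which a Good Ancestor Can Be Found}

Let $v$ be a unit eigenvector of $F$ with eigenvalue $\tau>0$. In the Gaussian case, choose it to be also an eigenvector of $\Sigma$, with eigenvalue $\varsigma$, and put $\vartheta=\varsigma/(1+\varsigma)$ and $B=0$. In the bounded case put $\vartheta=0$. Write $\hat y=v^TH^Ty/\tau$, so that $\hat Y|X\sim N(v^TX,1/\tau)$. For integers $R\ge1$, define
\[
\varphi_R(y)=\min\{1,(\hat y-B-R)_+\},\qquad b_R=E[\varphi_R(Y)\hat Y],\qquad\omega_R^0=E[\varphi_R(Y)v^TZ].
\]
Let $\omega_R=BE\varphi_R(Y)$ in the bounded case and $\omega_R=\omega^0_R$ in the Gaussian case, and put
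\[
a_R=(\omega_R+\tau b_R)/(1+\tau).
\]
In the Gaussian case, regression on $\hat Y$ gives $\omega_R=\varsigma b_R/(\varsigma+1+1/\tau)=\vartheta a_R$. In both cases, $\omega_R^0\le\omega_R$ and $0\le\omega_R\le a_R\le b_R$.

For a law $\rho$ of $(w,y,x)$, let $\rho\nu_\beta$ be the law of $(w,y,z)$ when $(w,y,x)\sim\rho$ and $z\sim\nu^w_{\beta,x}$.

\begin{lemma}\label{rigid}
We have $Q_{Z'}\ne Q_Z$. For each $r_1<r_*$ there is a $\delta>0$ with the following property. If $\beta\in[0,1]$ and $\rho$ satisfies
\[
\int|x|^2d\rho\le C_0,\qquad\int\KL(\nu_{\beta,x}\|\nu)\,d\rho\le r_1,\qquad\int\varphi_R(y)v^Tx\,d\rho\le a_R+\delta\quad(R\le1/\delta),
\]
then $\dist(\rho\nu_\beta,Q_Z)>2\delta$.
\end{lemma}

\begin{proof}
Under $Q_Z$, the density of $z$ given $(w,y)$ with respect to $\nu^w$ is
\begin{equation}\label{S5}
c(w,y)\exp\{z^T\Lambda^{-1}H^Ty-\tfrac12z^T\Lambda^{-1}Fz\}.
\end{equation}
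By (A.1), a set of full $\nu^w$-measure has positive Lebesgue measure. Since $F\neq0$, the function (\ref{S5}) is not constant on such a set. Hence $Q_{Z'}\ne Q_Z$.

Suppose that the second claim fails along a sequence $\delta\to0$. The corresponding laws $\rho$ are tight, by the moment bound and the convergence of their $(w,y)$-marginals. Let $(\rho,\beta)$ be a subsequential limit. The map $(\beta,w,x)\mapsto\nu^w_{\beta,x}$ is weakly continuous, and $\KL(\nu^w_{\beta,x}\|\nu^w)$ is continuous and nonnegative. Also $v^Tx$ is uniformly integrable along the sequence. Therefore
\begin{equation}\label{S6}
\rho\nu_\beta=Q_Z,\qquad\int\KL(\nu_{\beta,x}\|\nu)\,d\rho\le r_1,\qquad\int\varphi_R(y)v^Tx\,d\rho\le a_R\quad\text{for all }R.
\end{equation}
We have $\beta>0$, since $\beta=0$ would give $Q_{Z'}=Q_Z$.

For almost every $(w,y)$, put $\lambda(dx)=e^{-\beta|x|^2/2}\rho(dx|w,y)/\Phi_\beta(x)$. By (\ref{S5}), the identity $\rho\nu_\beta=Q_Z$ says that
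\begin{equation}\label{S7}
\int e^{\beta x^Tz}\lambda(dx)=c(w,y)\exp\{z^T\Lambda^{-1}H^Ty+\tfrac12z^T(\beta I-\Lambda^{-1}F)z\}
\end{equation}
for $\nu^w$-almost every $z$, and hence on a set of positive Lebesgue measure. The left side is finite on the convex hull of this set and analytic in its interior. The boundary of a convex set is null, so (\ref{S7}) holds throughout the interior. A log-Laplace transform is convex, so $\beta I-\Lambda^{-1}F\succeq0$. By uniqueness of Laplace transforms, $\lambda$ is a multiple of a possibly degenerate Gaussian law, and (\ref{S7}) holds for all $z$.

Under $\rho(dw,dy,dx)\nu_{\beta,x}(dz)$, the law of $x$ given $(w,y,z)$ is proportional to $e^{\beta x^Tz}\lambda(dx)$. Differentiating the logarithm of (\ref{S7}) shows that its mean is
\[
z+\beta^{-1}\Lambda^{-1}H^T(y-Hz).
\]
Hence $\int\varphi_Rv^Tx\,d\rho=\omega^0_R+\frac{\tau}{\beta(1+\tau)}(b_R-\omega_R^0)$, and the last part of (\ref{S6}) becomes
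\[
(\beta^{-1}-1)\,\tau\,(b_R-\omega_R^0)\le\omega_R-\omega_R^0 .
\]
In the Gaussian case the right side is zero and $b_R>\omega^0_R$, so $\beta=1$. In the bounded case, $b_R-\omega_R^0\ge RE\varphi_R(Y)>0$ and $\omega_R-\omega_R^0\le2BE\varphi_R(Y)$. Letting $R\to\infty$ again gives $\beta=1$.

For $\beta=1$, equation (\ref{S7}) determines $\rho$, and $Q_X$ is a solution by Bayes' rule. Thus $\rho=Q_X$. But $\int\KL(\nu_{1,x}\|\nu)\,dQ_X=r_*>r_1$, which contradicts (\ref{S6}).
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thmlow}
Assume (A.1)--(A.3) and $r<r_*$. There are $\kappa,\delta_*>0$, depending only on $r$ and the one-site system, such that the following hold for each of the three versions when $\mK\le e^{\kappa n}$.
\begin{itemize}
\item[(i)] With probability tending to one, $\dist(T(\bz_k),Q_Z)\ge\delta_*$ for all $1\le k\le\mK$.
\item[(ii)] With probability tending to one, $\dist(T(\bx_{\hat k}),Q_X)\ge\delta_*$.
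\item[(iii)] $\liminf_n\mE_n\ge\delta_*^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $r_1\in(r,r_*)$, and take $\delta$ from Lemma \ref{rigid}. Put $\Delta=2/(1-\vartheta)$ and $\alpha=\delta/(\Delta+1)$. Below, $R$ ranges over the positive integers up to $1/\delta$. Define
\[
m_R(\bx)=\frac1n\sum_i\varphi_R(y_i)v^Tx_i,\qquad b_{R,n}=\frac1n\sum_i\varphi_R(y_i)\hat y_i .
\]

\emph{Step 1: new ancestors.} Consider the conditions
\begin{equation}\label{S8}
\dist\big(T(\bz),T(\bx)\nu_{\beta}\big)\le\delta,\qquad m_R(\bz)\le\omega_R+\vartheta\,(m_R(\bx)-a_R)_++\alpha\quad\text{for all }R.
\end{equation}
Under $\bz\sim\bnu_{\beta,\bx}$ they fail with probability at most $e^{-c_1n}$ for large $n$, with $c_1>0$ independent of $\beta$, $\bw$, $\by$ and $\bx$. For the first condition this follows from (\ref{S3}). The second always holds in the bounded case once $Bn^{-1}\sum_i\varphi_R(y_i)\le\omega_R+\alpha$. We restrict attention to such $\by$, which have probability tending to one. In the Gaussian case, $m_R(\bz)$ is Gaussian with variance at most $\varsigma/n$ and mean
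\[
\frac{\beta\varsigma}{1+\beta\varsigma}\,m_R(\bx)\le\vartheta\,m_R(\bx)_+\le\omega_R+\vartheta\,(m_R(\bx)-a_R)_+ .
\]
Take $\eta=\kappa=\min\{1,c_1/4\}$. By Lemmas \ref{rec} and \ref{new}, with probability tending to one, $\|\bx_k\|^2\le C_0n$ for all $k$, and every new ancestor $\bz_k$ satisfies (\ref{S8}) with $\bx=\bx_{k-1}$ and $\beta=\beta(\bx_{k-1})$.

\emph{Step 2: a maximum principle.} By the law of large numbers, with probability tending to one,
\[
b_{R,n}\le b_R+\alpha,\qquad m_R(\bzeta_1)\le\omega_R+\alpha,\qquad m_R(\bar\bx_0)\le a_R+\alpha .
\]
Given $\by$, the variable $m_R(\bG_k)$ is centered Gaussian with variance at most $C/n$. After decreasing $\kappa$, we may thus also assume that $|m_R(\bG_k)|\le\alpha$ for all $k\le\mK$.

On these events we show by induction that $m_R(\bar\bx_k)\le a_R+\Delta\alpha$. Suppose this holds up to $k-1$. The ancestor $\bz_k$ is either $\bzeta_1$ or was new at some iteration $l\le k$. So by (\ref{S8}),
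\[
m_R(\bz_k)\le\omega_R+\{\vartheta(\Delta+1)+1\}\alpha\le\omega_R+\Delta\alpha .
\]
By (\ref{S2}), $m_R(\bar\bx_k)$ is a convex combination of $m_R(\bar\bx_{k-1})$, with weight $(1-h_k)/(1+h_ks_k\tau)$, and of
\[
\frac{m_R(\bz_k)+s_k\tau b_{R,n}}{1+s_k\tau}\le\frac{\omega_R+s_k\tau b_R}{1+s_k\tau}+\Delta\alpha\le a_R+\Delta\alpha .
\]
The last inequality uses $\omega_R\le b_R$ and $s_k\le1$. This completes the induction. Hence $m_R(\bx_k)\le a_R+\delta$ for all $k$ and $R$.

\emph{Step 3: no good ancestor.} For large $n$, the definition of $\beta(\cdot)$ gives $n^{-1}\KL(\bnu_{\beta(\bx),\bx}\|\bnu)\le r_1$. So Lemma \ref{rigid} applies to $\rho=T(\bx_{k-1})$ and $\beta=\beta(\bx_{k-1})$. With (\ref{S8}), it shows that $\dist(T(\bz_k),Q_Z)>\delta$ for every new ancestor. The only other possible ancestor is $\bzeta_1$, and $T(\bzeta_1)\to Q_{Z'}\ne Q_Z$. This proves (i) with some constant $\delta_1>0$.

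\emph{Step 4: from ancestors to samples.} For a law $Q$ of $(w,y,z)$, let $\Psi(Q)$ be the law of
\[
\big(w,\ y,\ \Lambda^{-1}(z+H^Ty)+\Lambda^{-1/2}\xi\big),
\]
with an independent $\xi\sim N(0,I)$. Then $\Psi(Q_Z)=Q_X$. Lemma \ref{local}, together with (\ref{S3}) applied conditionally to $\bx'$, gives
\begin{equation}\label{S9}
\dist\big(T(\bx_{\hat k}),\Psi(T(\bz_{\hat k}))\big)\to0\quad\text{in probability}.
\end{equation}
The map $\Psi$ is an invertible linear change of variables followed by convolution with a law whose characteristic function has no zeros. By L\'evy's continuity theorem, $\Psi(Q)\to Q_X$ forces $Q\to Q_Z$. So there is a $\delta_*\in(0,\delta_1]$ such that $\dist(Q,Q_Z)\ge\delta_1$ implies $\dist(\Psi(Q),Q_X)\ge2\delta_*$. Now (ii) follows from (\ref{S9}).

Finally, let $\bx^*\sim\pi(\cdot|y_{1:t})$ be coupled with $\bx_{\hat k}$ in any way. Then $T(\bx^*)\to Q_X$ in probability, and $n^{-1/2}\|\bx_{\hat k}-\bx^*\|\ge\dist(T(\bx_{\hat k}),T(\bx^*))$. This gives (iii).
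\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Since $\log M=o(n)$, (\ref{S3}) and a union bound give $\max_{j\ge1}\dist(T(\bzeta_j),Q_{Z'})\to0$ in probability. Relation (\ref{S9}) needs no upper bound on $\mK$, and $\Psi$ is continuous. Hence $T(\bx_{\hat k})\to\Psi(Q_{Z'})$. This is the stated law, because $\Lambda^{-1}H^T=H^T(HH^T+I)^{-1}$.
\end{proof}

\section{Proofs for the Convergence above the Threshold}

The \emph{ideal chain} has the same start as the algorithm and follows (\ref{S1}), but it draws $\bz_k$ from $\bnu_{1,\bx_{k-1}}$. Its sites, together with their data, are i.i.d. For both chains put $\bz_0=\bzeta_1$. Let $\mathbb P$ and $\mathbb P^*$ be the joint laws of the data (including $\mathbb B$), $\bz_{0:\mK}$ and $\bx_{0:\mK}$ under the algorithm and under the ideal chain. Let $L(\bz,\bx)=e^{\ell_\bx(\bz)}/\Phi_1(\bx)$, so that $\int L(\bz,\bx)\bnu(d\bz)=1$.

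The next lemma applies the Jensen argument of \cite{Yassaee} to a sequence of adaptive selections.

\begin{lemma}\label{couple}
If $M>\mK$, then for every $a>0$,
\[
\|\mathbb P-\mathbb P^*\|_{TV}\le\mathbb P^*\Big\{\max_{0\le k,l\le\mK}L(\bz_l,\bx_k)>a\Big\}+\frac{\mK(\mK+1)a}{M-\mK}.
\]
\end{lemma}

\begin{proof}
Restrict the algorithm to the event that $1,J_1,\ldots,J_\mK$ are distinct. There are at least $(M-\mK)^\mK$ such index sequences. Each contributes a measure whose density with respect to $\mathbb P^*$ is
\[
E'\prod_{k=1}^\mK V_k^{-1},\qquad V_k=\sum_{l=0}^\mK L(\bz_l,\bx_{k-1})+\sum_{j=1}^{M-\mK-1}L(\bzeta_j',\bx_{k-1}),
\]
where $E'$ averages over the unselected members $\bzeta'_j\sim\bnu$. The function $\prod_kV_k^{-1}$ is convex in $(V_1,\ldots,V_\mK)$, so this density is at least $\prod_k(E'V_k)^{-1}$. Where $\max L\le a$, we have $E'V_k\le M-\mK+(\mK+1)a$. On that set the total density is therefore at least
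\[
\Big(1+\frac{(\mK+1)a}{M-\mK}\Big)^{-\mK}\ge1-\frac{\mK(\mK+1)a}{M-\mK}.\qedhere
\]
\end{proof}

We now study one site of the ideal chain. In the next two lemmas, the constants depend only on the one-site system. The first is close to the logarithmic Sobolev inequality for mixtures of \cite{CCN}, and we include a proof.

\begin{lemma}\label{sdpi}
In Lemma \ref{step}, let $n=1$ and let $q$ be the posterior law of $Z$ given $(W,Y^s)$. Then $\sD_k\ge c\,\KL(\Law(\bx_{k-1})\|\bar\pi)$, uniformly in $s$ and the data.
\end{lemma}

\begin{proof}
Recall that $\KL(\Law(\bx_{k-1})\|\bar\pi)=\sD_k+\KL(\Law(\bz_k)\|q)$.

In the Gaussian case, use a common eigenbasis of $\Sigma$ and $F$. Under the posterior, the coordinate pairs of $(Z,X)$ are independent. The squared correlation within a pair is at most $\varrho^2=\|\Sigma\|/(1+\|\Sigma\|)<1$. After standardizing, the Gaussian contraction gives $\KL(\Law(\bz_k)\|q)\le\varrho^2\KL(\Law(\bx_{k-1})\|\bar\pi)$, and the claim follows.

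In the bounded case, let $f$ be the density of $\bx_{k-1}$ with respect to $\bar\pi$. Put $\phi(a,b)=a\log(a/b)-a+b$ and $\Ent_Pf=\int\phi(f,Pf)\,dP=\min_b\int\phi(f,b)\,dP$. Then
\[
\sD_k=\int\Ent_{\pi_z}f\,q(dz),\qquad\KL(\Law(\bz_k)\|q)\le\iint\phi(\pi_zf,\pi_{z'}f)\,q(dz)q(dz').
\]
So it suffices to show that $\phi(Pf,P'f)\le C(\Ent_Pf+\Ent_{P'}f)$ for $P=\pi_z$ and $P'=\pi_{z'}$. These two Gaussians have the same covariance, and their Mahalanobis distance is at most $2B$. Hence $P\wedge P'$ has mass at least $c$, and $\log\int(dP/dP')\,dP\le4B^2$.

If $Pf\le e^{8B^2}P'f$, then $\phi(Pf,P'f)\le C(\sqrt{Pf}-\sqrt{P'f})^2$. Since $\phi(a,b)\ge(\sqrt a-\sqrt b)^2$, we have pointwise
\[
(\sqrt{Pf}-\sqrt{P'f})^2\le2\phi(f,Pf)+2\phi(f,P'f).
\]
Integrating against $P\wedge P'$ gives the bound.

If $Pf>e^{8B^2}P'f$, put $dQ=f\,dP/Pf$. By the inequalities of Jensen and of Donsker and Varadhan,
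\[
\log\frac{Pf}{P'f}\le\int\log\frac{dP}{dP'}\,dQ\le\KL(Q\|P)+4B^2 .
\]
So $\log(Pf/P'f)\le2\KL(Q\|P)$, and $\phi(Pf,P'f)\le2Pf\,\KL(Q\|P)=2\Ent_Pf$.
\end{proof}

Write $(Z_k,X_k)$ for one site of the ideal chain. Let $\mY_k=(W,(Y^s)_{s\le s_k})$ be the data it has seen by iteration $k$, and put
\[
\sH^*_k=\KL\big(\Law(\mY_k,X_k)\,\|\,\Law(\mY_k,X)\big),\qquad\psi(w,x)=\KL(\nu^w_{1,x}\|\nu^w).
\]
Note that $E\psi(W,X)=r_*$.

\begin{lemma}\label{ideal}
In all versions, $X_k$ and $Z_k$ are sub-Gaussian uniformly in $k$ and $n$, $E\psi(W,X_k)\le C$, and $\max_{k>k_0}\sH_k^*\to0$. Moreover, for all $k$, $E\psi(W,X_k)-r_*$ is at most
\begin{itemize}
\item[(i)] $C\sqrt{h_1}$ in the oracle version;
\item[(ii)] $C\sqrt{h_1+\theta}$ in the gradual version with $\theta\le1$;
\item[(iii)] $Ch_1$ in the standard version in the Gaussian case.
\end{itemize}
\end{lemma}

\begin{proof}
In the bounded case, the decomposition of Lemma \ref{rec} gives $|X_k|\le B+|H^TY|+|G_k|$. In the Gaussian case, $Z_k|X_{k-1}\sim N(\Theta X_{k-1},\Theta)$ with $\Theta=\Sigma(I+\Sigma)^{-1}$. Then (\ref{S1}) is a centered Gaussian recursion with contraction factor at most $1-ch_k$, forcing of $L^2$ norm at most $Ch_k$, and independent noise of variance at most $Ch_k$. Its variance is therefore bounded. This proves sub-Gaussianity. Since $0\le\psi(w,x)\le C(1+|x|^2)$, we also get $E\psi(W,X_k)\le C$.

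The process $Y^s-sHX$ is a standard Brownian motion. Let $\sigma=s_k-s_{k-1}$. If $\sigma>0$, let $f(x)$ be the $N(\sigma Hx,\sigma I)$ density at $Y^{s_k}-Y^{s_{k-1}}$. Passing from $\mY_{k-1}$ to $\mY_k$ multiplies the posterior density of $X$ by $f(x)/\bar f$, where $\bar f$ is the predictive density of the increment. It does not change the conditional law of $X_{k-1}$. So the expected divergence between the two laws changes by
\[
E\log\frac{\bar f}{f(X)}+E\log\frac{f(X)}{f(X_{k-1})}\le0+\frac\sigma2E|H(X-X_{k-1})|^2\le C\sigma .
\]
Lemmas \ref{step} and \ref{sdpi}, applied given $\mY_k$, now yield
\[
\sH^*_k\le(1-ch_k)\{\sH^*_{k-1}+C(s_k-s_{k-1})\}+Ch_k^2,\qquad\sH^*_0=0 .
\]
Hence $\sH_k^*\le C$ always, $\sH_k^*\le Ch_1$ in the oracle version, and $\sH_k^*\le C(h_1+\theta)$ in the gradual version. For $k>k_0$, the recursion started at $k_1$ gives $\sH_k^*\le Ce^{-c(k_0-k_1)h_\mK}+Ch_{k_1}\to0$.

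The variable $\psi(W,X)$ is sub-exponential. By the Donsker--Varadhan inequality, $E\psi(W,X_k)\le r_*+\sH_k^*/a+Ca$ for all $0<a\le c$. This gives (i) and (ii).

For (iii), consider one coordinate in a common eigenbasis, with eigenvalues $\varsigma>0$ of $\Sigma$ and $\tau\ge0$ of $F$. Its posterior is $N(\mu,V)$, where $V^{-1}=\tau+(1+\varsigma)^{-1}$ and $E\mu^2=1+\varsigma-V$. By (\ref{S1}), $X_k-\mu$ equals $\varrho_k(X_{k-1}-\mu)$ plus an independent noise, where
\[
\varrho_k=1-\frac{h_k}{V(1+h_k\tau)}\in[0,1-ch_k],
\]
and the noise variance is at most $(1-\varrho_k^2)V+Ch_k^2$. The start $X_0\sim N(0,1+\varsigma)$ is independent of $\mu$. With $\varrho=\varrho_1\cdots\varrho_k\in[0,1]$, it follows that
\[
EX_k^2\le V+\{\varrho^2+(1-\varrho)^2\}(1+\varsigma-V)+Ch_1\le1+\varsigma+Ch_1 .
\]
This coordinate contributes $\frac12\log(1+\varsigma)+\frac{\varsigma}{2(1+\varsigma)^2}(x^2-1-\varsigma)$ to $\psi$. Summing over the coordinates gives (iii).
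\end{proof}

\begin{theorem}\label{thmup}
Assume (A.1)--(A.3) and $r>r_*$. There are $\kappa,\bar h,\bar\theta>0$, depending only on $r$ and the one-site system, such that if $\mK\le e^{\kappa n}$ and $h_1\le\bar h$, then $\mE_n\to0$ for the oracle version, for the gradual version with $\theta\le\bar\theta$, and, in the Gaussian case, for the standard version. In the bounded case, the conclusion holds for the standard version if $r>\bar r$, where $\bar r<\infty$ depends only on the one-site system.
\end{theorem}

\begin{proof}
Consider one site of the ideal chain, and let $\cal F$ be generated by all its data and by $X_0,\ldots,X_\mK$. Since $\int L(z,X_k)\nu(dz)=1$, the Donsker--Varadhan inequality gives
\[
E\log L(Z_l,X_k)\le E\,\KL(\Law(Z_l|{\cal F})\|\nu)\qquad\text{for all }k,l .
\]
For $l=0$ the conditional law is $\nu_{1,X_0}$, or $\nu$ in the oracle version, so the right side is at most $r_*$. For $l\ge1$, the Markov property and the chain rule show that the right side equals
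\[
E\psi(W,X_{l-1})+\mI(Z_l;X_l\,|\,X_{l-1},\text{data}).
\]
In (\ref{S1}), the signal $h_lP_lZ_l$ is observed in Gaussian noise of covariance $2h_lP_l$. So the last term is at most $h_lE|Z_l|^2/4\le Ch_1$. By Lemma \ref{ideal}, in each situation of the theorem we can choose the constants so that $E\log L(Z_l,X_k)\le r-3\eta$ for some $\eta>0$ and all $k,l$.

Under $\mathbb P^*$, $\log L(\bz_l,\bx_k)$ is a sum of $n$ i.i.d.\ terms. They are uniformly sub-exponential, because $|\log L(z,x)|\le C(1+|x|^2+|z|^2)$. By Bernstein's inequality, the sum exceeds $n(r-2\eta)$ with probability at most $e^{-cn}$. Take $a=e^{n(r-2\eta)}$ in Lemma \ref{couple}, and use a union bound over $k$ and $l$. For small $\kappa$, we get $\|\mathbb P-\mathbb P^*\|_{TV}\to0$.

The data have the same law under $\mathbb P$ and $\mathbb P^*$. We can thus couple the two chains with the same data so that they coincide with probability tending to one. Their states have fourth moments at most $Cn^2$, so by the Cauchy--Schwarz inequality their mean squared distance at $\hat k$ is $o(n)$.

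Likewise, by Pinsker's inequality and a maximal coupling, each site of the ideal chain can be coupled with an exact posterior draw at mean squared distance at most $C(\sH_k^*)^{1/4}$ when $k>k_0$. Do this independently over the sites. Since $\max_{k>k_0}\sH_k^*\to0$, the triangle inequality gives $\mE_n\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p4}]
Each filter selects one of $M$ conditionally i.i.d.\ candidates with probability proportional to $L'$, the density of the posterior with respect to the candidate law. The candidates are the $\bzeta_j$ for the fully adapted filter, which then draws from $\pi_{\bzeta_j}$. They are the $\bzeta_j$ plus model noise for the bootstrap filter.

As in Lemma \ref{couple}, Jensen's inequality shows that the selected candidate has density at least $M/(M-1+L')$ with respect to the posterior. Under the joint law of the data and a posterior draw, $n^{-1}\log L'$ tends to $\mI(Z;Y|W)$ for the first filter and to $\mI(X;Y|W)$ for the second. So the total variation distance vanishes above these rates. The fourth-moment bounds then give $\mE_n\to0$.

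Finally, $r_*-\mI(Z;Y|W)=\mI(Z;X|W,Y)$. This is positive, because $Z$ is not degenerate given $(W,Y)$ and $z\mapsto\pi_z$ is injective.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Balasubramanian et al.(2022)]{Bala} Balasubramanian, K., Chewi, S., Erdogdu, M.~A., Salim, A., and Zhang, S. (2022), ``Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo,'' in \emph{COLT}.
\bibitem[Bengtsson et al.(2008)]{BBL} Bengtsson, T., Bickel, P., and Li, B. (2008), ``Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems,'' \emph{IMS Collections}, 2, 316--334.
\bibitem[Berzuini et al.(1997)]{Berzuini} Berzuini, C., Best, N.~G., Gilks, W.~R., and Larizza, C. (1997), ``Dynamic conditional independence models and Markov chain Monte Carlo methods,'' \emph{J. Amer. Statist. Assoc.}, 92, 1403--1412.
\bibitem[Biroli and M\'ezard(2024)]{BM} Biroli, G. and M\'ezard, M. (2024), ``Kernel density estimators in large dimensions,'' arXiv:2408.05807.
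\bibitem[Boucheron et al.(2005)]{Boucheron} Boucheron, S., Bousquet, O., and Lugosi, G. (2005), ``Theory of classification: a survey of some recent advances,'' \emph{ESAIM Probab. Stat.}, 9, 323--375.
\bibitem[Cao et al.(2026)]{Cao} Cao, D.~Y., Chen, A.~Y., Sridharan, K., and Wu, Y. (2026), ``On the robustness of Langevin dynamics to score function error,'' arXiv:2603.11319.
\bibitem[Chatterjee and Diaconis(2018)]{CD} Chatterjee, S. and Diaconis, P. (2018), ``The sample size required in importance sampling,'' \emph{Ann. Appl. Probab.}, 28, 1099--1135.
\bibitem[Chen et al.(2021)]{CCN} Chen, H.-B., Chewi, S., and Niles-Weed, J. (2021), ``Dimension-free log-Sobolev inequalities for mixture distributions,'' \emph{J. Funct. Anal.}, 281, 109236.
\bibitem[Cuff(2016)]{Cuff} Cuff, P. (2016), ``Soft covering with high probability,'' in \emph{IEEE ISIT}, 2963--2967.
\bibitem[Derrida(1981)]{Derrida} Derrida, B. (1981), ``Random-energy model: an exactly solvable model of disordered systems,'' \emph{Phys. Rev. B}, 24, 2613--2626.
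\bibitem[Eldan(2013)]{Eldan} Eldan, R. (2013), ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, 23, 532--569.
\bibitem[Evensen(1994)]{Evensen} Evensen, G. (1994), ``Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics,'' \emph{J. Geophys. Res.}, 99, 10143--10162.
\bibitem[Finke et al.(2020)]{FDJ} Finke, A., Doucet, A., and Johansen, A.~M. (2020), ``Limit theorems for sequential MCMC methods,'' \emph{Adv. Appl. Probab.}, 52, 377--403.
\bibitem[Finke and Thiery(2023)]{FT} Finke, A. and Thiery, A.~H. (2023), ``Conditional sequential Monte Carlo in high dimensions,'' \emph{Ann. Statist.}, 51, 437--463.
\bibitem[Gordon et al.(1993)]{Gordon} Gordon, N.~J., Salmond, D.~J., and Smith, A.~F.~M. (1993), ``Novel approach to nonlinear/non-Gaussian Bayesian state estimation,'' \emph{IEE Proc. F}, 140, 107--113.
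\bibitem[Gross(1975)]{Gross} Gross, L. (1975), ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, 97, 1061--1083.
\bibitem[Hunt et al.(2026)]{HKG} Hunt, H., Kamb, M., and Ganguli, S. (2026), ``An exact information theory of generalization phase transitions in Bayesian diffusion models,'' arXiv:2607.08041.
\bibitem[Liu et al.(2024)]{Liu} Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D.~X. (2024), ``Locally stationary distributions: a framework for analyzing slow-mixing Markov chains,'' in \emph{FOCS}.
\bibitem[Lucibello and M\'ezard(2024)]{LM} Lucibello, C. and M\'ezard, M. (2024), ``Exponential capacity of dense associative memories,'' \emph{Phys. Rev. Lett.}, 132, 077301.
\bibitem[Pitt and Shephard(1999)]{Pitt} Pitt, M.~K. and Shephard, N. (1999), ``Filtering via simulation: auxiliary particle filters,'' \emph{J. Amer. Statist. Assoc.}, 94, 590--599.
\bibitem[Rebeschini and van Handel(2015)]{RvH} Rebeschini, P. and van Handel, R. (2015), ``Can local particle filters beat the curse of dimensionality?'' \emph{Ann. Appl. Probab.}, 25, 2809--2866.
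\bibitem[Septier and Peters(2016)]{Septier} Septier, F. and Peters, G.~W. (2016), ``Langevin and Hamiltonian based sequential MCMC for efficient Bayesian filtering in high-dimensional spaces,'' \emph{IEEE J. Sel. Top. Signal Process.}, 10, 312--327.
\bibitem[Snyder et al.(2015)]{Snyder} Snyder, C., Bengtsson, T., and Morzfeld, M. (2015), ``Performance bounds for particle filters using the optimal proposal,'' \emph{Mon. Weather Rev.}, 143, 4750--4761.
\bibitem[Talagrand(1996)]{Talagrand} Talagrand, M. (1996), ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, 6, 587--600.
\bibitem[Wyner(1975)]{Wyner} Wyner, A.~D. (1975), ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inform. Theory}, 21, 163--179.
\bibitem[Xun et al.(2025)]{Xun} Xun, Z., Gupta, S., and Price, E. (2025), ``Posterior sampling by combining diffusion models with annealed Langevin dynamics,'' in \emph{NeurIPS}.
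\bibitem[Yassaee et al.(2013)]{Yassaee} Yassaee, M.~H., Aref, M.~R., and Gohari, A. (2013), ``A technique for deriving one-shot achievability results in network information theory,'' in \emph{IEEE ISIT}.
\bibitem[Zhang et al.(2021)]{ZSL} Zhang, P., Song, Q., and Liang, F. (2021), ``A Langevinized ensemble Kalman filter for large-scale static and dynamic learning,'' arXiv:2105.05363. Revised version in \emph{Statistica Sinica}, 34 (2024), 1071--1091.
\end{thebibliography}

\end{document}
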